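# Resolving a Quartet of the Optimal Tree: The Exact Complexity of Parsimony, Ancestral Likelihood and Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum parsimony (MP), ancestral maximum likelihood (AML) and maximum likelihood (ML) are all NP-hard. NP-hardness therefore cannot express the common belief that MP is the easiest of the three and ML the hardest.

We determine, for each criterion, the complexity of deciding how an optimal tree resolves four given taxa. For binary sequences and the two-state symmetric model, this problem is complete for $\mathrm P^{\mathrm{NP}[\log]}$ under MP, for $\mathrm P^{\mathrm{NP}}$ under AML, and for a class of exact real optimization problems under ML. The last class contains $\mathrm P^{\exists\mathbb R}$. Solving ML to polynomially many bits of accuracy lies at the level of AML. The three criteria are thus strictly ordered under many-one reductions unless these classes collapse. The results are worst-case, and the separations depend on very small differences in score.

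## 1 Introduction

### 1.1 Background

MP has been known to be NP-hard since the 1980s [6, 9]. Addario-Berry, Chor, Hallett, Lagergren, Panconesi and Wareham [2] proved the same for AML. They described AML as lying between MP and ML, and were motivated by the experience that MP is easier than ML. Chor and Tuller [5] and Roch [13] then proved ML NP-hard. Foroughmand-Araabi and Goliaei [8] recently gave an approximation scheme and a hardness result for ML on a fixed tree, together with a survey of what is known.

These results do not rank the criteria. Indeed, the threshold versions of MP and AML are both NP-complete. A biologist, however, wants to know what the best tree says about the taxa, and rarely whether some tree beats a threshold. We study the smallest such question: which pairing of four given taxa does the best tree support? For two-state sequences we obtain the following classification.

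| Criterion | The question is complete for |
|---|---|
| MP | $\mathrm P^{\mathrm{NP}[\log]}$ |
| AML | $\mathrm P^{\mathrm{NP}}$ |
| ML | $\mathrm{Opt}\mathbb R$, which contains $\mathrm P^{\exists\mathbb R}$ |

On our hard instances all optimal trees give the same answer. The lower bounds therefore apply to any method that outputs one optimal topology, even without edge lengths or a score.

The first row is close to known work. Wareham [15] studied parsimony within Krentel's classification of optimization problems [10], and we use Krentel's lexicographic encoding of oracle answers throughout. The other two rows are our main results. They hold for explicit alignments, with no site weights and no missing entries. The high-precision numbers that such reductions need must therefore come from the objective function itself.

### 1.2 Definitions

An *alignment* consists of $n$ binary sequences of length $k$, one per taxon. Trees are unrooted and binary, with the taxa at the leaves. In the two-state symmetric model, a root receives a uniform state and each edge $e$ flips the state independently with probability $p_e\in[0,1/2]$. Sites are independent. A *weighted tree* is a tree together with these probabilities.

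ML seeks a weighted tree maximizing the probability of the alignment [7]. MP and AML seek a tree and sequences for its internal vertices that minimize $\sum_e h(d_e)$, where $d_e$ is the Hamming distance across $e$. For MP, $h(d)=d$. For AML, optimizing out $p_e$ as in [2] gives
$$h(d)=k\ln k-d\ln d-(k-d)\ln(k-d)\qquad(d\le k/2),$$
and $h(d)=h(k/2)$ for larger $d$. A tree *displays* $ab|cd$ if some edge separates $a,b$ from $c,d$.

> **Optimal Quartet** (for MP, AML or ML)
> **Input:** An alignment and four taxa $a,b,c,d$.
> **Question:** Does some optimal tree display $ab|cd$?

The class $\mathrm P^{\mathrm{NP}}$ is polynomial time with an NP oracle, and $\mathrm P^{\mathrm{NP}[\log]}$ allows only logarithmically many queries. The class $\exists\mathbb R$ consists of the problems reducible to the real solvability of polynomial systems. Its complement class is $\forall\mathbb R$.

The *value* of a system of quadratic equations in $\xi_1,\dots,\xi_d$ is the minimum of $\xi_1$ over its solutions in $[-1,1]^d$. If there are no such solutions, the value is $2$.

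> **Compare Minima**
> **Input:** Two systems of quadratic equations with integer coefficients.
> **Question:** Is the value of the first at most the value of the second?

We write $\mathrm{Opt}\mathbb R$ for polynomial time with an oracle for Compare Minima. Solvability of a quadratic system in a cube is $\exists\mathbb R$-complete, by rescaling [1, Theorem 7]. It is decided by comparison with the system $\xi_1=1$. Hence
$$\mathrm P^{\mathrm{NP}[\log]}\subseteq \mathrm P^{\mathrm{NP}}\subseteq \mathrm P^{\exists\mathbb R}\subseteq \mathrm{Opt}\mathbb R .$$
Completeness always refers to deterministic polynomial-time many-one reductions. We also consider ML at finite precision.

> **Numerical ML**
> **Input:** An alignment and an integer $N$ in unary.
> **Goal:** Find a topology whose best log-likelihood is within $2^{-N}$ of the optimum.

Suppose a machine makes $t$ oracle queries. We record answers by $b\in\{0,1\}^t$, with $0$ for yes. For an NP oracle, call $b$ *supported* if, in the run with answers $b$, every query answered yes is a yes-instance. The true answer string is the lexicographically smallest supported string [10].

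## 2 The Hardness of Ancestral Likelihood

We start from the Vertex Cover reduction of [6], with vertices duplicated as in [2]. We need to describe every optimal topology, and to do so when different vertices own slightly different numbers of sites. We then show that these small differences can encode exponentially many priorities.

**Definition 1:** Let $\varphi$ be a satisfiable 3-CNF formula with an *output* variable $o$ and some *weighted* variables. By introducing copies of variables, assume that each weighted variable occurs negatively exactly once.

The graph $G_0$ has an edge $y\bar y$ for each variable and a triangle for each clause, with each triangle vertex joined to its literal. The graph $G$ has two nonadjacent *twins* for each vertex of $G_0$, and all four corresponding edges for each edge. Let $G$ have $m$ edges.

Give each vertex $v$ of $G$ a block of $d_v$ sites. For each weighted variable $y$, the twins of $\bar y$ are *special*, and have a common block size $d_y\in[D,(1+\frac1{10m})D]$. All other blocks have size $D$. The alignment contains the zero sequence and, for each edge $uv$, the sequence that is $1$ exactly on the blocks of $u$ and $v$. Pad with zero sites to a length $k\ge4mD$ for which $h(2D)\ge\frac74h(D)$.

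The last inequality holds for AML once $D/k$ is below an absolute constant.

A minimum cover of $G_0$ contains exactly one literal of each variable. These literals form a satisfying assignment, and every satisfying assignment arises in this way. Let $\tau$ be twice the size of such a cover. Since $G$ has at most $m$ vertices, $\tau\le m$.

Every optimal topology has an optimal labelling that is constant on blocks and zero on the padding. For AML this follows by fixing the optimal $p_e$ and treating identical sites identically, as in [11]. We may thus regard labels as subsets of $V(G)$. Contract the edges whose ends have equal labels, and call the result a *reduced optimal tree*.

**Lemma 1:** In a reduced optimal tree, adjacent labels differ in one element. The labels are $\emptyset$, the edges of $G$, and the singletons of a set $C$, each occurring once. The set $C$ consists of both twins of each vertex in a minimum cover of $G_0$.

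**Proof:** The function $h$ is nondecreasing, concave and subadditive. So any labelled tree containing the input sequences can be made binary, with the taxa at the leaves, at no extra cost. The labels are therefore distinct: otherwise we could join two equal labels for free and delete another edge.

Root the tree at $\emptyset$. Call the nodes labelled by edges of $G$ *terminals*, and the other nonroot nodes *Steiner nodes*. A tree edge is *long* if its labels differ in at least two elements. Let there be $\sigma$ Steiner nodes and $\lambda$ long edges.

In units of $h(D)$, the cost is at least $m+\sigma+\frac34\lambda$. A doubled minimum cover gives a tree of depth two with cost at most $(m+\tau)(1+\frac1{10m})$. Hence
$$\sigma+\tfrac34\lambda\le\tau+\tfrac15. \tag{1}$$

A Steiner node is *useful* if it is a singleton, or a triple with at least two terminal children. Represent it by its element, or by the common vertex of two of those children. Let $C$ be the set of representatives, and let $E'$ be the set of edges of $G$ not covered by $C$. A terminal in $E'$ falls into one of three cases.

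- Its parent edge is long. Charge it to that edge.
- Its parent is a triple with no other terminal child. Charge it to that triple.
- It is the only uncovered child of a triple with three terminal children. The parent edge of this triple is long or leads to a 4-set. Charge the terminal to that edge or 4-set.

No 4-set is charged twice, because two triples inside it share a pair. Thus distinct terminals are charged to distinct long edges or Steiner nodes that are not useful. By (1), $|C|+\frac34|E'|\le\tau+\frac15$.

Now choose one twin of each vertex at random. The resulting copy of $G_0$ has a cover of expected size at most $|C|/2+|E'|/4$, so $|C|+|E'|/2\ge\tau$. It follows that $E'=\emptyset$, $\lambda=0$ and $\sigma=|C|=\tau$. In particular, all Steiner nodes are useful and have distinct representatives.

The same averaging shows that $C$ is a minimum cover of $G$. Each $v\in C$ has a neighbour outside $C$, so the twin of $v$ is also in $C$. Thus $C$ is a doubled minimum cover, and $v$ has two twin neighbours $u,u'\notin C$.

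There are no 4-sets or long edges, so no triple has three terminal children. Every terminal therefore contains the representative of its parent. So $vu$ and $vu'$ are children of the node represented by $v$. If that node were $\{v,u,u'\}$, its parent would be $\{u,u'\}$, which is neither a terminal nor useful. Hence it is $\{v\}$. ■

The *weight* of an assignment is the sum of $h(d_y)-h(D)$ over its true weighted variables.

**Lemma 2:** Every optimal topology yields a satisfying assignment of minimum weight. The topology displays a certain fixed quartet if and only if $o$ is true in this assignment.

**Proof:** Take the assignment given by $C$. If $n_v$ tree edges change the element $v$, the cost is
$$(m+\tau)h(D)+\sum_{v\text{ special}}n_v\,(h(d_v)-h(D)).$$
A special vertex has degree four. So $n_v=4$ if $v\notin C$, and $n_v\ge1$ otherwise. Special vertices are pairwise nonadjacent, so for any doubled minimum cover these bounds can be attained together. To do so, hang each singleton from $\emptyset$ and each terminal from an endpoint in $C$, choosing a special endpoint when possible. The best cost for an assignment is thus a constant plus six times its weight.

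Let $o_1,o_2,\bar o_1,\bar o_2$ be the twins of $o$ and $\bar o$. If $o$ is true, each terminal $o_i\bar o_j$ is a leaf attached to $\{o_i\}$. The tree then displays $o_1\bar o_1,o_1\bar o_2\,|\,o_2\bar o_1,o_2\bar o_2$. If $o$ is false, these four taxa are paired according to $j$ instead. ■

For MP the weights are small integers. For AML they combine to produce many different scales. To prove this we use the following result.

**Fact 1** (Borwein, Erdélyi and Kós [3]): A nonzero polynomial of degree at most $s$ with coefficients in $\{-1,0,1\}$ has a zero of order $O(\sqrt s)$ at $1$.

**Lemma 3:** There is a constant $C_0$ with the following property. Let $h$ be the AML cost, and suppose $s\ge(C_0t\ln k)^2$, $D\ge8s$ and $k\ge4D$. Put $a_j=h(D+j)-h(D)$. Then there are $c^1,\dots,c^t\in\{-1,0,1\}^{2s}$ such that the numbers $w_i=\sum_jc^i_ja_j$ satisfy $w_i\ge4w_{i+1}$ and $w_t\ge k^{-2s}$.

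**Proof:** For $c\in\{-1,0,1\}^s$ put
$$f_c(x)=\sum_{j=1}^sc_j\,(h(x+j)-h(D)),$$
where $h$ now denotes the analytic continuation of its formula. Let $U=\lceil C_1\sqrt s\ln k\rceil$ for a large constant $C_1$. Choose $C_0$ so that $U\le s/(2t+1)$. We claim that if $c\ne0$, then $|f_c(D+i)|\ge k^{-2s}$ for some integer $0\le i<U$.

Suppose not. On $|x-D|\le D$ the function $f_c$ is analytic and bounded by $k^3$. On $|x-D|\le D/8$, its interpolating polynomial at the $U$ points is at most $Uk^{-2s}(D/4)^{U-1}\le2^{-U}$ in modulus. Hermite's integral formula bounds the interpolation error there by $\frac87k^3(2/7)^U$. Cauchy's estimate now gives $|f_c''|\le k^32^{-U}$ on $|x-D|\le D/16$.

The function
$$f_c''(x)=-\sum_jc_j\Big(\frac1{x+j}+\frac1{k-x-j}\Big)$$
is analytic and bounded by $1$ on the annulus $D/2\le|x|\le2D$. By the two-constants theorem, $|f_c''|\le(k^32^{-U})^{\alpha}$ on $|x|=D$. Here $\alpha>0$ is absolute, since rescaling removes $D$ from the geometry. Integrating $x^uf_c''(x)$ around this circle gives
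$$\Big|\sum_jc_jj^u\Big|\le D^{u+1}(k^32^{-U})^\alpha .$$
By Fact 1 the left side is a nonzero integer for some $u=O(\sqrt s)$. For large $C_1$ the right side is less than $1$. This proves the claim.

The vectors $(\lfloor k^{2s}f_c(D+i)\rfloor)_{i<U}$ for $c\in\{0,1\}^s$ are therefore distinct. Some coordinate $i$ takes at least $2^{s/U}\ge2\cdot4^t$ values. So there is a set $Z_1$ of $4^t$ numbers $f_c(D+i)$ that are pairwise at least $k^{-2s}$ apart.

Given $Z_l$, divide the interval it spans into four equal parts, and let $Z_{l+1}$ consist of its points in the most populated part. The diameters of $Z_1,\dots,Z_t$ are the required numbers. ■

Lemma 3 does not tell us how to find the vectors $c^i$. The reduction lets the optimal tree find them.

**Theorem 1:** For binary sequences, Optimal Quartet is $\mathrm P^{\mathrm{NP}[\log]}$-complete under MP and $\mathrm P^{\mathrm{NP}}$-complete under AML. On the hard instances all optimal trees agree on the quartet.

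**Proof:** The MP score is a polynomially bounded integer. The optimal ancestral likelihood is an integer multiple of $2^{-k}(2k)^{-k(2n-3)}$. Binary search followed by one more query gives both upper bounds.

For hardness, fix a machine making $t$ queries on an input of sufficiently large length $N$. Let $\varphi$ express that $b$ is supported, with witnesses for the yes answers, and that $o$ is the output of the run with answers $b$.

For MP we have $t=O(\log N)$. Copy $b_i$ to $2^{t-i}$ weighted variables of block size $D+1$, and take $D=10m$. Every assignment of minimum weight has the true $b$, so Lemma 2 applies.

For AML put $s=(tN)^2$ and $\epsilon=2^{-2sN}$. We will choose $D,k\le2^N$. The formula also contains variables for vectors $c^1,\dots,c^t\in\{-1,0,1\}^{2s}$. From built-in approximations of the $a_j$, it computes numbers $\tilde w_i$ within $\epsilon/100$ of $w_i=\sum_jc^i_ja_j$. It requires
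$$\tilde w_t\ge\epsilon/2,\qquad \tilde w_i\ge3\tilde w_{i+1}.$$
The vectors of Lemma 3 pass this test. Any vectors that pass have $w_t>0$ and $w_i>2w_{i+1}$.

Finally, the formula has weighted variables $y_{ij},y'_{ij}$ of block size $D+j$, and requires $y_{ij}+y'_{ij}=1+b_ic^i_j$. The weight of an assignment is then a constant plus $\sum_ib_iw_i$. The string $b$ and the vectors are chosen independently. For any vectors that pass the test, the true $b$ is the unique supported minimizer. So every assignment of minimum weight has the correct output.

The graph has at most $M$ edges, for a polynomial $M\ge N$ that does not depend on the choice of $D,k\le2^N$. Taking $D=20Ms$ and $k=4MD$ satisfies Definition 1 and Lemma 3. Lemma 2 completes the proof. ■

The theorem also holds if $p_e$ may exceed $1/2$, as in Version III of [2]. In that version, complementing the labels that are $1$ on the padding changes no cost.

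## 3 The Hardness of Likelihood

For ML we build an alignment that fixes most of the tree but leaves small subtrees free to move without changing the likelihood. Continua of likelihood maxima on four taxa were found by Chor, Hendy, Holland and Penny [4]. We use such freedom to store real numbers, and we add sites that impose equations on them. As in [13, 14], most sites are constant.

Throughout this section $n$ exceeds a suitable absolute constant, and the constants in $O(\cdot)$ are absolute.

### 3.1 The Alignment

Write the states as $\pm1$, and put $\theta_e=1-2p_e$. A *pattern* is an assignment of states up to a global flip. The constant pattern is $0$. We identify an edge with the pattern that separates its two sides. Let $P(\sigma)$ be the probability of a pattern, and let $\ell$ be the sum of $\ln P(\sigma)$ over the sites. This is the log-likelihood plus $k\ln2$.

The pattern within one side of an edge is independent of the states on the other side. The *bias* of some observed states at a vertex is the conditional expectation of that vertex's state.

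**Definition 2:** Take two complete rooted binary trees, *left* and *right*, each with $J$ levels of vertices. Join their roots by an edge $e_0$. Give each bottom vertex two children. One is a vertex with two taxa as children, called a *cherry*. The other is a leaf standing for four taxa $a,b,c,d$, called a *gadget*. This tree is the *backbone*. Its edge set is $\mathcal E$, and it has $n=6\cdot2^J$ taxa.

A tree is *conforming* if it arises by replacing each gadget with a rooted binary tree on its four taxa. Put $q=n^5$, $\varepsilon=1/q$ and $\gamma=\varepsilon^2$.

Consider a conforming weighted tree, and put $r_e=P(e)/P(0)$ for $e\in\mathcal E$. At an internal backbone vertex $v$ with edges $e,f,g$, let $S_v=1+r_e+r_f+r_g$. Let $z_f$ be the bias at $v$ of the all-plus assignment beyond $f$. The three sides at $v$ are all constant with probability $P(0)S_v$. Given this event, the sides beyond $f$ and $g$ agree with probability
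$$\frac{1+z_fz_g}2=\frac{1+r_e}{S_v}. \tag{2}$$
Let $\kappa_v$ be this number when $e$ leads toward $e_0$, or is $e_0$.

Let $Q_G$ be the distribution of the pattern within a gadget $G$. A subtree of either half is constant with probability equal to the product of its $\kappa_v$ and its $Q_G(0)$. Both halves are constant with probability $P(0)(1+r_{e_0})$. Hence
$$P(0)=\Phi(r)\prod_GQ_G(0),\qquad \Phi(r)=\frac1{1+r_{e_0}}\prod_v\kappa_v. \tag{3}$$

We name a gadget pattern by the taxa on one of its sides. The *ports* $0,1,2,3$ of a gadget are the following assignments to $(a,b,c,d)$:
$$(+,+,+,+),\quad(+,-,+,-),\quad(-,+,+,-),\quad(-,-,+,-).$$
Their patterns are $0,ac,bc,c$. Let $\zeta_i$ be the bias of port $i$ at the root of the gadget. The *value* of the port is $t_i=\zeta_i/\zeta_0$.

A *link* consists of a port $i$ of a left gadget $G$, a port $j\ne0$ of a right gadget $G'$, and a *target* $\rho^*\in[-\frac15,\frac15]$ with $2000\rho^*\in\mathbb Z$. Its *correlation* is
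$$\rho=\Theta_{GG'}\,t_i(G)\,t_j(G'),\qquad \Theta_{GG'}=\zeta_0(G)\zeta_0(G')\prod_e\theta_e,$$
where the product runs over the path between the two gadget roots.

Sites come in *bundles* of patterns, and all patterns of a bundle receive the same multiplicity. There are four kinds.

- The constant pattern is a bundle. Put $\Psi=1$.
- Each $e\in\mathcal E$ is a bundle. Put $\Psi=r_e$.
- A *gadget bundle* prescribes a nonconstant pattern on one gadget. The adjacent cherry has one state, and all remaining taxa have the opposite state. There are two such patterns. Put $\Psi=r_f+r_g$, where $f,g$ are the other two edges at the gadget's parent.
- Each link has two *link bundles*, one for each sign $\pm$. The gadget $G$ has the states of port $i$, and $G'$ has $\pm$ the states of port $j$. There are $2J$ subtrees hanging off the path between them. In each of these, the two children of its root $w$ carry opposite constant assignments, in either order. There are $4^J$ such patterns. Put
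$$\Psi=(1+r_{e_0})\prod_{v\text{ on the path}}\frac1{\kappa_v}\ \prod_w\frac{1-\kappa_w}{\kappa_w}.$$

Each factor $(1-\kappa_w)/\kappa_w$ has the form $(r_f+r_g)/(1+r_e)$.

**Lemma 4:** In a conforming tree, a bundle with pattern $y_G$ on each gadget $G$ has total probability $\Phi\Psi\prod_GQ_G(y_G)$, multiplied by $(1\pm\rho)/2$ for a link bundle. If all $r_e=\varepsilon$, the patterns of a bundle are equally likely.

**Proof:** The first two kinds follow from (3). For a gadget bundle, replacing the gadget's pattern $y$ by $0$ gives the two patterns $f$ and $g$. By independence, this replacement multiplies the probability by $Q_G(0)/Q_G(y)$.

For a link bundle, the joint pattern of the two gadgets has probability $Q_G(y_G)Q_{G'}(y_{G'})(1\pm\rho)/2$. Independently, the subtree at $w$ has its prescribed pattern with $(1-\kappa_w)/\kappa_w$ times its probability of being constant. Multiplying gives the formula.

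If all $r_e=\varepsilon$, then (2) shows that the three biases at each vertex are equal. Opposite constant assignments on two sides then have bias zero, so reversing them does not change the probability. ■

**Definition 3:** Given a nonempty list of links, put $\Delta=2(q+1)(q+3)$ and build an alignment as follows.

1. Give the two bundles of each link multiplicities $2000\Delta(1\pm\rho^*)$. Each link contributes $N_1=4000\Delta4^J$ sites. Let $N$ be the total number of link sites, and fix $k=N/\gamma$.
2. Add gadget bundles until, counting link sites, every gadget shows each of $c,d,ac,bc$ in exactly $N$ sites and $ab$ in exactly $2N$ sites.
3. Let $F_0(r)=k\ln\Phi+\sum\ln(\Psi/\text{size of the bundle})$, summed over the sites added so far. Add $u_e=-\varepsilon\,\partial_eF_0(\varepsilon,\dots,\varepsilon)$ copies of each $e\in\mathcal E$.
4. Add constant sites to reach length $k$.

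We check that this is well defined. The multiplicities in steps 1 and 2 are multiples of $\Delta$, and so is $k$. At $r\equiv\varepsilon$, the operator $\varepsilon\partial_e$ takes $\ln(1+r_e)$, $\ln S_v$ and $\ln(r_e+r_f)$ to $1/(q+1)$, $1/(q+3)$ and $1/2$ when they involve $r_e$. So $u_e$ is an integer.

Steps 1 and 2 add at most $n\gamma k$ sites, and each $r_e$ occurs in $O(1)$ factors of each $\Psi$. Also $-\varepsilon\partial_e\ln\Phi=\varepsilon+O(\varepsilon^2)$. Thus
$$u_e=k\,(\varepsilon+O(n\varepsilon^2)). \tag{4}$$
All multiplicities are therefore nonnegative, and $k$ is polynomial in $n$ and the number of links.

Now put
$$F(r)=F_0(r)+\sum_eu_e\ln r_e,$$
$$\Lambda(Q)=(k-6N)\ln Q(0)+N\ln\big(Q(ab)^2Q(c)Q(d)Q(ac)Q(bc)\big),$$
$$\Gamma(\rho)=N_1\Big(\frac{1+\rho^*}2\ln\frac{1+\rho}2+\frac{1-\rho^*}2\ln\frac{1-\rho}2\Big).$$
Apply Lemma 4 and the arithmetic–geometric mean inequality to each bundle. For every conforming tree this gives
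$$\ell\le F(r)+\sum_G\Lambda(Q_G)+\sum_{\text{links}}\Gamma(\rho), \tag{5}$$
with equality if $r\equiv\varepsilon$.

Define
$$Q^*(0)=(1-2\gamma)(1-6\gamma),\quad Q^*(ab)=Q^*(c)=Q^*(d)=2\gamma(1-2\gamma),\quad Q^*(ac)=Q^*(bc)=4\gamma^2 .$$
This leaves mass $2\gamma(1-4\gamma)$ for the patterns $a$ and $b$. Let $\ell^*$ be the right side of (5) at $r\equiv\varepsilon$, $Q_G=Q^*$ and $\rho=\rho^*$. The *deficit* of an arbitrary weighted tree is $\delta=\ell^*-\ell$.

### 3.2 Trees of Small Deficit

**Lemma 5:** A weighted tree with $\delta\le1$ is conforming, and all its $r_e$ lie in $[\varepsilon/2,2\varepsilon]$.

**Proof:** Let $\mu$ be the empirical distribution of patterns, and let $\mathcal A=\{0\}\cup\mathcal E$. By (4),
$$\mu(e)=\varepsilon+O(n\varepsilon^2),\quad \mu(0)=1-|\mathcal E|\varepsilon+O(n^2\varepsilon^2),\quad 1-\mu(\mathcal A)\le n\varepsilon^2 .$$

In $\ell^*$, a constant site contributes $\ln P_0$, where $P_0=\Phi(\varepsilon)Q^*(0)^{n/6}=1-|\mathcal E|\varepsilon+O(n^2\varepsilon^2)$. An edge site contributes $\ln(\varepsilon P_0)$. Every other site contributes at least $-O(n\ln n)$. Since $\ell\le k\sum_{\mathcal A}\mu\ln P$, it follows that
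$$\sum_{\mathcal A}\mu\ln(\mu/P)\le O(n^2\varepsilon^2\ln n)=o(\varepsilon).$$
The inequality $x\ln(x/y)\ge x-y+(\sqrt x-\sqrt y)^2$ now gives
$$1-P(\mathcal A)+\sum_{\mathcal A}(\sqrt\mu-\sqrt P)^2=o(\varepsilon).$$
Hence $P(e)=(1+o(1))\varepsilon$ for all $e\in\mathcal E$, and $1-P(0)=O(n\varepsilon)$.

Two taxa on opposite sides of an edge $f$ differ with probability at least $p_f$. So $p_f\le1-P(0)$ for every edge of the tree. A nonconstant pattern that is not an edge needs at least two flips, and has probability at most $(\sum_fp_f)^2=O(n^4\varepsilon^2)=o(\varepsilon)$. Every member of $\mathcal E$ is therefore an edge of the tree. ■

**Definition 4:** For $0\le\vartheta\le\gamma$, a weighted gadget is *$\vartheta$-close* if its unrooted shape is $ab|cd$ and $Q(y)=Q^*(y)+O(\gamma^2\vartheta)$ for the six patterns on which $Q^*$ is specified.

**Lemma 6:** Suppose $\delta\le\gamma^6$. Then $\delta\ge0$. With $\vartheta=\gamma^{-2}\sqrt\delta$, every gadget is $\vartheta$-close, and every link satisfies
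$$\Gamma(\rho^*)-\Gamma(\rho)\le\delta,\qquad \rho=\rho^*+O(\vartheta),\qquad \Theta_{GG'}=\Theta+O(\vartheta).$$
Here $\Theta=1-o(1)$ depends only on $n$. Whenever $r\equiv\varepsilon$, we have $\Theta_{GG'}=\Theta$.

**Proof:** We show that each term of (5) is at most its value in $\ell^*$. Each term then falls short of that value by at most $\delta$.

*The backbone.* By the choice of $u_e$, the gradient of $F$ vanishes at $r\equiv\varepsilon$. On the box of Lemma 5, the Hessian of $\sum u_e\ln r_e$ is at most $-(kq/8)I$. The only nonconcave terms of $F_0$ are $O(kn)$ terms $-\ln S_v$ or $-\ln(1+r_e)$, each with Hessian at most $3I$. Hence $F(\varepsilon)-F(r)\ge\|r-\varepsilon\|^2$.

*The links.* Pinsker's inequality gives $\Gamma(\rho^*)-\Gamma(\rho)\ge N_1(\rho-\rho^*)^2/2$.

*The gadgets.* In the shape $ab|cd$, the events $a\ne b$ and $c\ne d$ are independent. Let their probabilities be $\alpha$ and $\beta$. For some $\pi_1,\pi_2,\pi_3\in[0,1]$,
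$$(Q(ab),Q(0))=(1-\alpha)(1-\beta)(\pi_1,1-\pi_1),$$
$$(Q(c),Q(d))=(1-\alpha)\beta(\pi_2,1-\pi_2),\qquad (Q(ac),Q(bc))=\alpha\beta(\pi_3,1-\pi_3).$$
So $\Lambda$ is a sum of five binomial log-likelihoods. They are maximized at $\alpha=2\gamma$, $\beta=4\gamma$, $\pi_1=2\gamma/(1-4\gamma)$ and $\pi_2=\pi_3=1/2$, which gives $Q^*$. By Pinsker's inequality, a loss of at most $\delta$ moves each parameter by $O(\sqrt\delta)$.

In the shape $ac|bd$, put $y=1-Q(0)$. Then $Q(ab)+Q(bc)=\Pr(a\ne c)\Pr(b\ne d)\le y^2$. Hence
$$\Lambda/k\le-y/2+9\gamma\ln y\le9\gamma\ln\gamma+O(\gamma),$$
whereas $\Lambda(Q^*)/k=8\gamma\ln\gamma+O(\gamma)$. This shape loses more than $1$ and is excluded. The shape $ad|bc$ is symmetric.

It remains to treat $\Theta_{GG'}$. It is the product of the all-plus biases of $G$ and $G'$ at their parents and of $\theta_e$ over the backbone edges between those parents. By (2), each bias $z_e$ is a fixed smooth function of three ratios, equal to $1$ at $r=0$. For an internal backbone edge,
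$$z_e=\theta_e\,\frac{z'+z''}{1+z'z''}, \tag{6}$$
where $z',z''$ are the other two biases at its far end. So $\theta_e$ is also a fixed smooth function of the nearby ratios, equal to $1$ at $r=0$. All left-to-right paths have the same length, and $\|r-\varepsilon\|\le\sqrt\delta$. The assertions about $\Theta$ follow. ■

A close gadget still has two degrees of freedom: the division of mass between $a$ and $b$, and the position of its root. The next lemma shows that it performs an addition. Put $\lambda=(1-2\gamma)/(1-4\gamma)$.

**Lemma 7:** The following hold.

(a) In a $\vartheta$-close gadget, the root lies on the edge to $c$ if $t_3\ge-0.98$ or $t_1+t_2\ge0.01$. It lies on the edge to $d$ if $t_1+t_2\le-0.01$.

(b) In a $\vartheta$-close gadget rooted on the edge to $c$, we have $2-t_1-t_2=\lambda(1-t_3)+O(\vartheta)$.

(c) If $t_1,t_2\le0.99$ and $t_1+t_2\ge0.01$, there is a $0$-close gadget with these two values. There is also one with values $-t_2,-t_1$.

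**Proof:** Every flip probability in a close gadget is at most $1-Q(0)=O(\gamma)$. So $\zeta_0=1-O(\gamma)$. On the unrooted quartet, the map from the five flip probabilities to the five ratios $Q(e)/Q(0)$ is analytic near $0$, with the identity as its derivative. It is therefore locally invertible, and $p_e=Q(e)/Q(0)+O(\gamma^2)$. In particular, $p_c$ and $p_d$ are $2\gamma+O(\gamma^2)$.

Exchanging $c$ and $d$ preserves closeness and takes $(t_1,t_2)$ to $(-t_2,-t_1)$. So it suffices to prove the statements about the edge to $c$.

(a) Suppose the root is not on that edge. Producing port 3 from a plus root then needs two flips, whereas $Q(c)\ge\gamma$. So $t_3=-1+O(\gamma)$.

Write $X_v$ for the state at $v$. Then
$$Q(ac)\zeta_1+Q(bc)\zeta_2=\mathbb E[X_{\rm root}X_c;\ a\ne b,\ c\ne d].$$
If the root is not on the edge to $d$ either, independence bounds the modulus of this by $\alpha|p_d-p_c|$. If it is on the edge to $d$, the expression equals $\alpha(p'-p'')$. Here $p'\le p_d$ and $p''\ge p_c$ are the flip probabilities from the root to $d$ and to $c$. In both cases it is at most $O(\gamma^3)$, so $t_1+t_2\le O(\gamma)$.

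(b) Let $\theta$ belong to the edge from the root to $c$. For port $i$, let $y$ be the bias at the root of its states on $a,b,d$. Let $R_i$ be the factor by which its probability changes when $c$ is flipped. Then
$$\zeta_i=\frac{\theta+y}{1+\theta y},\qquad R_i=\frac{1-\theta y}{1+\theta y}.$$
Eliminating $y$ gives $\zeta_i=\frac{1+\theta^2}{2\theta}(1-\nu R_i)$, where $\nu=\frac{1-\theta^2}{1+\theta^2}$. Hence
$$1-t_i=\chi\,(R_i-R_0),\qquad \chi=\frac\nu{1-\nu R_0}. \tag{7}$$
Here $R_0=1/R_3=Q(c)/Q(0)$, $R_1=Q(a)/Q(ac)$ and $R_2=Q(b)/Q(bc)$.

Put $\omega=2\gamma/(1-6\gamma)$. Up to factors $1+O(\vartheta)$, we have $R_0=\omega$ and $R_1+R_2=1+1/\omega$. The claim follows from (7), since $(1+1/\omega-2\omega)/(1/\omega-\omega)=\lambda$.

(c) Put $\chi=(2-t_1-t_2)/(1+1/\omega-2\omega)$ and $R_i=\omega+(1-t_i)/\chi$ for $i=1,2$. Complete $Q^*$ to a distribution by setting $Q^*(a)=4\gamma^2R_1$ and $Q^*(b)=4\gamma^2R_2$.

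The five edge ratios of this distribution lie between positive constant multiples of $\gamma$. So they are realized by positive flip probabilities with $p_c=p_d$. The resulting $Q$ has $Q(ac)=Q(bc)$. The ratio of this common value to $Q(0)$ is determined by the independence of $a\ne b$ and $c\ne d$, which also holds under $Q^*$. Thus $Q=Q^*$.

To satisfy (7) we need $\nu=\chi/(1+\chi\omega)$. This puts the root at flip probability $\gamma(2-t_1-t_2)+O(\gamma^2)$ from $c$. That is less than $p_c$, so the root fits on the edge. ■

### 3.3 Simulating Equations

Gadgets add and links invert. That addition and inversion suffice to express polynomial equations is an idea from [1]. We need the following form of it.

**Definition 5:** A *balance system* has nonzero real variables and equations of the forms
$$x_i=c\ \ (c\in\{\tfrac12,1,2\}),\qquad x_i+x_j=x_l+x_m,\qquad \frac1{x_i}+\frac1{x_j}=\frac1{x_l}+\frac1{x_m}.$$
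One variable $x_o$ is the *objective*. A solution is *admissible* if $\frac12\le|x_i|\le3$ for all $i$, and both sides of every equation of the last two forms lie in $[1,4]$. A constant in such an equation stands for a variable fixed to that value.

**Lemma 8:** From a balance system one can compute, in polynomial time, an alignment of some length $k$ with the following property. Suppose there is an admissible solution with $|x_o-1|=s\le\eta\le k^{-2}$. Then every weighted tree whose log-likelihood is within $\eta^8$ of the optimum yields a vector $\tilde x$ such that:

- $1/11\le|\tilde x_i|\le11$, and every equation holds to within $k^3\eta^2$;
- $|\tilde x_o-1|\le s+k^3\eta^2$;
- for each $i$, the tree displays a certain fixed quartet if and only if $\tilde x_i<0$.

**Proof:** We first list the links. Take $J$ just large enough to hold all gadgets, subject to the lower bound on $n$. Spare gadgets remain unlinked.

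*Variables.* Each $x_i$ gets a left gadget $A_i$ and a right gadget $B_i$, called its *registers*. Link ports 1 and 2 of $A_i$ to port 1 of $B_i$, with target $1/100$. The intended values are $t_1(A_i)=t_2(A_i)=x_i/10$ and $\Theta t_1(B_i)=1/(10x_i)$.

*Constants.* For $x_i=c$, link port 0 of $A_i$ to port 1 of $B_i$, with target $1/(10c)$.

*Sums.* For $x_i+x_j=x_l+x_m$, use two left gadgets, called *adders*, and a fresh pair of registers $A,B$ linked as above. Link ports 1 and 2 of the first adder to port 1 of $B_i$ and of $B_j$ respectively, with target $1/100$. Treat the second adder in the same way with $B_l,B_m$. Link port 3 of both adders to port 1 of $B$, with target $-0.95/100$.

*Reciprocals.* Use the mirror image of the construction for sums. Its adders are on the right, and are linked to port 1 of the left registers.

*The objective.* Build adders for two further formal equations,
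$$Y+2=x_o+1,\qquad Y'+\frac1{1/2}=\frac1{x_o}+\frac11 ,$$
the first on the left and the second on the right. The ports for $Y$ and $Y'$ are not linked to registers. Link them to each other, with target $0$.

Definition 3 now gives the alignment. Put $K=N_1/20000$, so that $1\le K\le k/20000$.

We next build a tree from the admissible solution, using Lemma 7(c). Give the ports their intended values, with $t_2=t_1$ in every register. Each adder then has $t_1,t_2\le0.31$ and $t_1+t_2\in[0.1,0.41]$. By Lemma 7(b), the two adders of an equation have the same $t_3$, which lies in $[-0.91,-0.58]$. The fresh register on their side needs the value $-t_3/0.95\in[0.6,0.96]$, and its partner needs a value in $[0.01,0.02]$. All these values are available. Spare gadgets receive $t_1=t_2=1/2$.

Let $z=\sqrt{(1-\varepsilon)/(1+3\varepsilon)}$. Put $\theta=(1+z^2)/2$ on internal backbone edges, $\theta=z$ on the edges to cherry taxa, and $\theta=z/\zeta_0<1$ on the edges to gadgets. By (6) all backbone biases equal $z$, and (2) gives $r\equiv\varepsilon$.

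Equality therefore holds in (5), and only the objective link can miss its target. Its correlation is $\rho=(x_o-1)(1/x_o-1)/100$. The deficit of this tree is
$$-\tfrac12N_1\ln(1-\rho^2)=Ks^4(1+O(s)).$$

Now take any weighted tree within $\eta^8$ of the optimum. Its deficit satisfies
$$\delta\le Ks^4(1+O(s))+\eta^8\le k\eta^4. \tag{8}$$
Since $k\ge1/\gamma$, Lemma 6 applies, with $\vartheta\le k^{5/2}\eta^2$. Every port has $|t|\le1.01$. Every link satisfies $\Theta tt'=\rho^*+O(\vartheta)$, so ports in links with nonzero target are bounded away from zero.

Put $\tilde x_i=10t_1(A_i)$. Then $1/11\le|\tilde x_i|\le11$. Up to $O(\vartheta)$, the ports carrying variables have their intended values and the constant equations hold.

In each adder, $t_3$ is $-0.95$ times a register value, up to $O(\vartheta)$. So $t_3\ge-0.98$, and Lemma 7(a) and (b) apply. The two adders of an equation have the same $t_3$ up to $O(\vartheta)$, hence the same $t_1+t_2$ up to $O(\vartheta)$. This proves the first assertion.

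The same reasoning applies to the two formal equations. The objective link therefore has
$$100\rho=(1+O(\vartheta))\,(\tilde x_o-1+O(\vartheta))\,(1/\tilde x_o-1+O(\vartheta)).$$
Also $N_1\rho^2/2\le\delta$. So one of $|\tilde x_o-1|$ and $|1/\tilde x_o-1|$ is at most $(\delta/K)^{1/4}+O(\vartheta)$. They differ by at most a constant times the square of this bound, which is $O(\vartheta)$. By (8), $(\delta/K)^{1/4}\le s+O(\eta^2)$. The second assertion follows.

Finally, let $a,c,d$ be taxa of $A_i$, and let $w$ be a taxon outside it. By Lemma 7(a), the tree displays $ac|dw$ if $\tilde x_i<0$, and $ad|cw$ if $\tilde x_i>0$. ■

### 3.4 The Reduction

We need one standard bound from real algebraic geometry.

**Fact 2** (Renegar [12]): Consider a prenex formula over the reals of length $L$, with two quantifier blocks, quadratic integer polynomials and one free variable. It is equivalent to a quantifier-free formula whose degrees and coefficient bit lengths are at most $2^{L^{O(1)}}$. By Cauchy's root bound, every nonzero boundary point of the set it defines has modulus at least $2^{-2^{L^{O(1)}}}$.

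An *elementary system* has equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=\xi''$. It can simulate Boolean circuits, and arithmetic circuits with halving.

**Lemma 9:** Fix a language in $\mathrm{Opt}\mathbb R$, and let $a\in\{0,1\}$ indicate whether a given input belongs to it. One can compute in polynomial time an elementary system with distinguished variables $v$ and $o$, and an integer $m$ in unary, with the following properties.

- The system has solutions. At each of them $v\in[0,1]$, $o\in\{0,1\}$, and all variables have modulus at most $2^m$.
- Let $v^*$ be the minimum of $v$, and put $\epsilon=2^{-2^m}$. Every vector that satisfies the equations to within $\epsilon$ and has $v\le v^*+\epsilon$ also has $|o-a|<1/4$.

For a language in $\mathrm P^{\mathrm{NP}}$, one can take $\epsilon=2^{-m}$.

**Proof:** Let the machine make $t$ queries to Compare Minima, all padded to the same dimensions. Consider the $i$th query in the run with answers $b$. Select its first system if $b_i=0$ and its second otherwise, and let $\mu_i(b)$ be the value of the selected system. The true answer string is the unique lexicographic minimizer of
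$$(\mu_1(b),b_1,\mu_2(b),b_2,\dots,\mu_t(b),b_t).$$
The difference of two values is definable with two quantifier blocks. By Fact 2, polynomially many squarings of $1/2$ give a number $\omega\le1/10$ such that distinct values differ by at least $10\omega$.

The system has Boolean variables $b_i$ and $\phi_i$, and a point $\xi^{(i)}$ for each query. Each coordinate $\xi$ of such a point is confined to $[-1,1]$ by an equation $\xi^2+\xi'^2=1$. Circuits compute from $b$ the output $o$ and the coefficients of the selected systems. For each polynomial $f$ of the $i$th selected system, require $\phi_if(\xi^{(i)})=0$. Finally compute
$$c_i=\phi_i\xi^{(i)}_1+2(1-\phi_i),\qquad v=\sum_i\big(\omega^{2i-1}(c_i+1)+\omega^{2i}b_i\big).$$
All intermediate values are at most singly exponential. For fixed $b$, the $c_i$ can be minimized separately, with minima $\mu_i(b)$. Every minimizer of $v$ therefore has the true $b$, and has $o=a$.

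The vectors satisfying the equations to within $1$ form a compact set. So the second property holds for all sufficiently small $\epsilon>0$. It says that for every $\epsilon$-approximate solution with $|o-a|\ge1/4$, some exact solution has $v$ smaller by more than $\epsilon$. This is a formula of polynomial length with two quantifier blocks, and it remains true when $\epsilon$ decreases. Fact 2 supplies $m$.

For a language in $\mathrm P^{\mathrm{NP}}$, use only Boolean inputs. They describe a supported string $b$ and its witnesses, and $v=\sum_i2^{-i}b_i$. In an $\epsilon$-approximate solution, round the inputs and recompute the circuit. This moves each variable by at most $\epsilon$ times a singly exponential factor. For $\epsilon=2^{-m}$ with a large enough polynomial $m$, the result is an exact solution with $v<v^*+2^{-t}$. Its string $b$ is the true one. ■

We can now prove the main theorem.

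**Theorem 2:** In the two-state symmetric model, Optimal Quartet under ML is $\mathrm{Opt}\mathbb R$-complete. On the hard instances all optimal trees agree on the quartet. Numerical ML can be solved in polynomial time with an NP oracle, and one call to any solver for it decides any language in $\mathrm P^{\mathrm{NP}}$.

**Proof:** We begin with the upper bounds. Root a tree at an internal vertex, and number its vertices so that the taxa come first and parents follow their children. Describe it by Boolean variables $y_{uv}$, meaning that $v$ is the parent of $u$. A Boolean circuit checks that they describe a tree and, if desired, that it displays the quartet. At an internal vertex, Felsenstein's recursion [7] becomes
$$L_v(\pm)=\prod_{u<v}\Big(1-y_{uv}+y_{uv}\big((1-p_u)L_u(\pm)+p_uL_u(\mp)\big)\Big).$$
It can be evaluated with all intermediate values in $[0,1]$. So minus the maximum likelihood, with or without the quartet, is the value of a quadratic system of polynomial size. One comparison decides Optimal Quartet.

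The maximum likelihood is at least $2^{-nk}$, and its partial derivatives in the $p_e$ are at most $k$ in modulus. For Numerical ML it thus suffices to consider probabilities with polynomially many bits. Binary search and prefix search with an NP oracle find the best such weighted tree.

For hardness, take the system of Lemma 9. We may assume that $m$ is large and exceeds the size of the system. By repeated squaring of $1/2$, add a variable equal to $\eta=2^{-2^{2m}}$. Add another equal to $\eta v$.

We convert this to a balance system. Say that $x$ *carries* $x-1$. The equation $x+x'=x''+1$ adds carried numbers, and so also negates, doubles and halves them. If $x$ carries $u$, the equations
$$x+x'=1+1,\qquad \frac1x+\frac1{x'}=\frac1{x''}+\frac1{x''}$$
make $x''$ carry $-u^2$. We can therefore compute $2uu'=(u+u')^2-u^2-u'^2$ with $O(1)$ equations.

Starting from the constant $2$, obtain by halving a variable that carries $g=2^{-m-4}$. Represent each elementary variable $\xi$ by one that carries $g\xi$. Express $\xi\xi'=\xi''$ as $2(g\xi)(g\xi')=2g(g\xi'')$. The other elementary equations are linear. The objective is the variable carrying $g\eta v$. Finally, double $go$ repeatedly to obtain a variable $w=1+2o$, and add the equation $x_\star+w=1+1$. Thus $x_\star=1-2o$.

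Every solution of the elementary system gives an admissible solution. One of them has $s=g\eta v^*\le\eta$. The length $k$ in Lemma 8 is polynomial in $m$, so $\eta\le k^{-2}$.

Take any weighted tree within $\eta^8$ of the optimum, and let $\tilde x$ be its vector. Dividing the carried numbers by $g$ gives a vector that satisfies each elementary equation to within $O(k^3\eta^2/g^2)$. Its coordinates are $O(1/g)$. Its copy of $\eta$ has error $O(mk^3\eta^2/g^2)$. The bound on the objective then gives
$$\tilde v\le v^*+O(mk^3\eta/g^3).$$
All these errors are less than $\epsilon$, so $|\tilde o-a|<1/4$. Since $\tilde x_\star=1-2\tilde o+O(k^3\eta^2/g)$, we have $\tilde x_\star<0$ exactly when $a=1$. The quartet of $x_\star$ decides the input.

For a language in $\mathrm P^{\mathrm{NP}}$, stop the squaring when $2^{-20m}\le\eta\le2^{-10m}$. The errors are again less than $\epsilon=2^{-m}$, and accuracy $2^{-160m}\le\eta^8$ suffices. ■

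**Corollary 1:** For two-state sequences, the following hold.

1. Unless $\mathrm P^{\mathrm{NP}[\log]}=\mathrm P^{\mathrm{NP}}$, neither AML nor Numerical ML can be solved in polynomial time with nonadaptive calls to an arbitrary solver that returns an MP tree.
2. Unless $\mathrm{Opt}\mathbb R=\mathrm P^{\mathrm{NP}}$, which would put $\exists\mathbb R$ inside $\mathrm P^{\mathrm{NP}}$, an ML topology cannot be found in polynomial time even with adaptive calls to an arbitrary AML solver.
3. Unless $\exists\mathbb R=\forall\mathbb R$, Optimal Quartet under ML lies in neither of these classes.

**Proof:** For the first claim, suppose that such an algorithm exists, and use it to decide a language in $\mathrm P^{\mathrm{NP}}$. Logarithmically many NP queries find the sum of the optimal scores of its MP instances. One more query asks whether there are trees attaining this sum on which the algorithm accepts. The language is then in $\mathrm P^{\mathrm{NP}[\log]}$.

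The second claim holds because an AML tree can be found with an NP oracle. The third holds because $\mathrm{Opt}\mathbb R$ contains both $\exists\mathbb R$ and $\forall\mathbb R$. ■

## 4 Concluding Remarks and Future Directions

We have shown that AML lies between MP and ML in a precise sense, once the question concerns the optimal tree itself. The separations have limits. MP and AML remain equivalent if polynomially many adaptive calls are allowed. At inverse-polynomial additive accuracy, logarithmically many NP queries locate the optimal score for all three criteria. Our results therefore do not by themselves explain running times on biological data. Two questions remain open.

1. *Decide whether $\mathrm{Opt}\mathbb R=\mathrm P^{\exists\mathbb R}$.* By Theorem 2, this is equivalent to asking whether quartets of the ML tree can be resolved in polynomial time with an oracle for real solvability.

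2. *Extend the classification to nucleotide models.* The ML construction uses the fact that two opposite states cancel exactly. A four-state model needs a different way of making a subtree uninformative.
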